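# ON VARIATIONAL BAYES STANDARD ERRORS FOR LINEAR MIXED MODELS WITH ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

## Summary

We determine when variational Bayes (VB) inference for the effects in a linear mixed model is asymptotically as good as knowing the covariance parameters. The design is arbitrary, and the random effects and errors need only be independent with bounded fourth moments. The number of covariance parameters is fixed, the true covariance matrices lie in a compact set of positive definite matrices, and their priors are proper inverse Wishart. The approximation keeps all effects in one factor. It is evaluated at the maximum of the lower bound, or at any iterate from a specified starting value.

To each collection of linear functions of the effects we attach an explicit number $\omega$, which measures what they would reveal about the covariance parameters beyond what the data reveal. We prove that their VB posterior is within $O_p(\omega)$ of the posterior for known covariance parameters. For normal effects we prove a local minimax lower bound of the same order. Thus VB is valid in this sense exactly when some method is, even if the covariance parameters cannot be estimated consistently. Moments of lower order than four do not suffice. The argument also gives the error of the variational Bayesian information criterion up to a bounded term.

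*Key words:* best linear unbiased prediction; crossed random effects; missing information; non-normal random effects; restricted likelihood; variance components.

## 1. Introduction

Linear mixed models underlie much of longitudinal data analysis, small area estimation and semiparametric regression. Variational Bayes (VB) fits them quickly (Ormerod & Wand 2010), but it has a reputation for understating uncertainty (Rue, Martino & Chopin 2009). A user therefore needs to know for which designs, and for which quantities, its standard errors can be believed.

You, Ormerod & Müller (2014) gave a positive answer for normal linear regression with one unknown variance and a fixed number of identically distributed covariates. They also introduced variational information criteria, and named mixed models and missing data as the settings where these should be most useful. Those settings have no single sample size. Different variance components are estimated at different rates, and some cannot be estimated consistently at all.

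Existing VB theory does not settle the question. Hall *et al.* (2011) obtain valid inference in a Poisson random intercept model. Wang & Blei (2019) and Zhang & Yang (2024) treat regular, consistently estimable parameters of fixed dimension. Goplerud, Papaspiliopoulos & Zanella (2025) show that splitting the effects of a mixed model into several factors can severely understate variances, but their theory holds the factor for the covariance parameters fixed. We keep the effects together and study the error caused by that remaining factor.

The closest results are frequentist. Miller (1977) and Jiang (1996, 1997) developed likelihood theory for variance components, the latter without normality. Jiang (1998), Das, Jiang & Rao (2004) and Chatterjee, Lahiri & Li (2008) studied predictors with estimated variances. These papers place conditions on the design under which the variance components can be estimated consistently. More recently, Lyu, Sisson & Welsh (2024) treated roots of the likelihood equations in balanced crossed designs, with $4+\delta$ moments and all dimensions diverging. Ekvall & Bottai (2025) gave finite sample approximations to the covariance score in normal models. Inference without consistent covariance estimates is understood in particular settings, such as kriging (Stein 1988) and models with a fixed number of clusters (Chang, Huang & Ing 2021). We know of no necessary and sufficient condition that covers all designs.

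We give such a condition, for a fixed number of covariance parameters that stay away from the boundary. The benchmark is the *oracle* distribution, namely the normal law centred at the best linear unbiased predictor whose covariance matrix is that predictor's exact mean squared error. One number $\omega$, computed from the design, the target and the covariance parameters, governs whether the benchmark can be reached.

* The VB posterior of the target is within $O_p(\omega)$ of the oracle distribution, uniformly over designs and over laws with bounded fourth moments (Theorem 2).
* For normal effects no procedure improves on this order locally (Theorem 3).
* Hence VB, the exact posterior and the best possible method all reach the benchmark under the same condition, $\omega\to0$ (Theorem 4).

The number of fixed effects, the numbers of levels and the dimension of the target are unrestricted.

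The main difficulty is to control the likelihood over the whole parameter space, with unstructured covariance matrices, no design conditions and only four moments. Dicker & Erdogdu (2017) obtained uniform bounds for quadratic forms by using sub-Gaussian tails and Lipschitz dependence on a bounded parameter. Neither is available here. We show instead that, at a given distance from the truth, all large perturbations of the covariance matrix act on one subspace of controlled dimension. On that subspace the inverse is a rational function, and its values can be counted by the theorem of Warren (1968).

Section 2 describes the model and the algorithm. Section 3 contains the main results and Section 4 treats the variational Bayesian information criterion. Examples are in Section 5 and conclusions in Section 6. The propositions are proved in the Appendix.

## 2. Variational Bayes estimation for linear mixed models

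Consider the model
$$
y=X\beta+\sum_{k=1}^K Z_ku_k,\tag{1}
$$
where $X$ is $n\times p$ of rank $p<n$. The vector $u_k$ consists of $m_k\ge1$ blocks $u_{ki}\in\mathbb R^{r_k}$, each with covariance matrix $\theta_k$. The last term is the error, so that $Z_K=I_n$, $m_K=n$ and $r_K=1$. The other $Z_k$ are arbitrary. This covers nested and crossed factors, random slopes and penalised splines. Let $\Theta$ be the set of $\theta=(\theta_1,\dots,\theta_K)$ with every $\theta_k$ positive definite. Its dimension is $\kappa=\sum_k\kappa_k$, where $\kappa_k=r_k(r_k+1)/2$.

The working Bayesian model takes the $u_{ki}$ to be independent $N(0,\theta_k)$. It gives $\beta$ the flat prior $p(\beta)=1$, which is the diffuse limit in which You *et al.* (2014) derived their standard errors. Under the prior $\pi$ the $\theta_k$ are independent $\mathrm{IW}(A_k,B_k)$, with densities
$$
\frac{|B_k|^{A_k}}{\Gamma_{r_k}(A_k)}\,|\theta_k|^{-A_k-(r_k+1)/2}\exp\{-\mathrm{tr}(B_k\theta_k^{-1})\}.
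$$
Here $A_k>(r_k-1)/2$, $B_k$ is positive definite and $\Gamma_r$ is the multivariate gamma function. For $r_k=1$ this is the inverse gamma prior.

Put $\nu=(\beta,u_1,\dots,u_{K-1})$ and $W=[X,Z_1,\dots,Z_{K-1}]$. Given $y$ and $\theta$, the law of $\nu$ is $N(\mu_\theta,\Sigma_\theta)$, where
$$
\Sigma_\theta^{-1}=\theta_K^{-1}W^\top W+\mathrm{blockdiag}(0,I\otimes\theta_1^{-1},\dots,I\otimes\theta_{K-1}^{-1}),\qquad \mu_\theta=\theta_K^{-1}\Sigma_\theta W^\top y .
$$
VB maximises $\log\underline p_q(y)=E_q\log\{p(y,\nu,\theta)/q(\nu,\theta)\}$ over densities of the form $q(\nu)q(\theta)$. With $a_k=A_k+m_k/2$, coordinate ascent leads to
$$
q(\nu)=N(\mu_d,\Sigma_d),\qquad q(\theta)=\prod_k\mathrm{IW}(a_k,a_kd_k),\qquad d\in\Theta.\tag{2}
$$

**Algorithm 1.** Coordinate ascent for model (1).

> Choose $d\in\Theta$ and repeat:
>
> 1. Set $q(\nu)\leftarrow N(\mu_d,\Sigma_d)$.
> 2. For each $k$ set $d_k\leftarrow a_k^{-1}\{B_k+\frac12\sum_iE_q(u_{ki}u_{ki}^\top)\}$, where $u_K=y-W\nu$.

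The target of inference is $\psi=L\nu$, where $L$ has $J$ linearly independent rows. Write
$$
\mathcal O_\theta=N(L\mu_\theta,\,L\Sigma_\theta L^\top).
$$
The VB posterior of $\psi$ is $\mathcal O_d$ and the exact posterior is $\int\mathcal O_\theta\,\pi(d\theta\mid y)$. The oracle distribution is $\mathcal O_{\theta_0}$, where $\theta_0$ is the true value.

## 3. Main results

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order of symmetric matrices. The Hellinger distance is given by $h^2(f,g)=1-\int\sqrt{fg}$.

Let $\ell(\theta)=\log\int p(y,\nu\mid\theta)\,d\nu$. Up to a constant this is the restricted log-likelihood (Harville 1974). Let $\mathrm{pen}(\theta)$ be $\sum_k\{A_k\log|\theta_k|+\mathrm{tr}(B_k\theta_k^{-1})\}$ minus its minimum value. This function has compact sublevel sets in $\Theta$, and
$$
\max_k\|\theta_k^{-1}\|\le C\{1+\mathrm{pen}(\theta)\}\tag{3}
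$$
for a constant $C$ that depends on the prior. Put $F=\ell-\mathrm{pen}$. The first result is a form of the familiar link between VB and marginal likelihood maximisation (compare Bishop & Tipping 2000).

**Result 1.** *For the density (2),*
$$
\log\underline p_q(y)=F(d)+\sum_k\{\log\Gamma_{r_k}(a_k)+r_ka_k(1-\log a_k)\}+c_\pi ,
$$
*where $c_\pi$ depends only on the prior.*

**Proof.** Since $E_q\theta_k^{-1}=d_k^{-1}$, the average of $\log p(y,\nu\mid\theta)$ over $q(\theta)$ is
$$
\log p(y,\nu\mid d)-\tfrac12\sum_km_k(E_q\log|\theta_k|-\log|d_k|).
$$
Since $q(\nu)=p(\nu\mid y,d)$, the mean of the first term and the entropy of $q(\nu)$ add to $\ell(d)$. Now add $E_q\log\{\pi(\theta)/q(\theta)\}$. The coefficient of $E_q\log|\theta_k|$ becomes $-m_k/2-A_k+a_k=0$, and the other terms are those stated. ∎

Thus Algorithm 1 never decreases $F$, and maximising the lower bound amounts to maximising $F$. A maximiser exists by (3), because $\ell(\theta)\le\text{const}-\frac12(n-p)\log\theta_K$.

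### 3.1. Assumptions and the information ratio

We use the following assumptions.

**A1.** The data follow (1), and the $u_{ki}$ are independent with mean zero and covariance matrices $\theta_{0k}$.

**A2.** The standardised effects $\zeta_{ki}=\theta_{0k}^{-1/2}u_{ki}$ satisfy $E\|\zeta_{ki}\|^4\le M_4$.

**A3.** The quantities $K,r_k,A_k,B_k$ are fixed, and $\theta_0$ lies in a fixed compact set $\mathcal K\subset\Theta$.

**A4.** The reported value $d$ satisfies $F(d)\ge F(\theta_0)-O_p(1)$.

Any maximiser of the lower bound satisfies A4. Proposition 2(c) shows that a single run of Algorithm 1 can also achieve it.

Constants $c,C>0$ depend only on the fixed quantities in A2–A4. The notation $U=O_p(x)$ means that for each $\epsilon>0$ we have $P(|U|>C_\epsilon x)\le\epsilon$, where $C_\epsilon$ depends only on $\epsilon$ and those quantities. In particular, **no constant depends on $n$, $p$, $m_k$, $X$, $Z_k$, $L$ or $\beta$.**

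Parametrise $\Theta$ by symmetric matrices $b_k$ through
$$
\theta_k=\theta_{0k}^{1/2}(I+b_k)\theta_{0k}^{1/2},
$$
and regard $b=(b_1,\dots,b_K)$ as a vector in $\mathbb R^\kappa$ with $\|b\|^2=\sum_k\|b_k\|_F^2$. Let $D(b)=\mathrm{blockdiag}(I_{m_k}\otimes b_k)$, so that $\|D(b)\|\le\|b\|$.

Let $z$ be a vector of $N=n-p$ error contrasts, standardised to have identity covariance at $\theta_0$. Let
$$
T=(L\Sigma_{\theta_0}L^\top)^{-1/2}(\psi-L\mu_{\theta_0})
$$
be the standardised oracle prediction error. Neither vector involves $\beta$, so $z=Q\zeta$ and $T=R\zeta$ for nonrandom matrices $Q$ and $R$.

Because $\beta$ has a flat prior, the working law of $T$ given $(y,\theta)$ is its working law given $(z,\theta)$. At $\theta_0$ this law is $N(0,I)$. Hence $QQ^\top=I$, $RR^\top=I$ and $QR^\top=0$. At a general $\theta$ the covariance matrix of $(z,T)$ is
$$
\begin{pmatrix}I+G(b)&g(b)\\ g(b)^\top&I+H(b)\end{pmatrix},\qquad G=QDQ^\top,\quad g=QDR^\top,\quad H=RDR^\top .\tag{4}
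$$
With $V=I+G(b)$ we have
$$
\lambda(\theta):=\ell(\theta)-\ell(\theta_0)=\tfrac12\{z^\top(I-V^{-1})z-\log|V|\}.\tag{5}
$$
On the scale of $T$, the law $\mathcal O_\theta$ is $N(\delta_\theta,S_\theta)$, where
$$
\delta_\theta=g^\top V^{-1}z,\qquad S_\theta=I+H-g^\top V^{-1}g.\tag{6}
$$

Define $\kappa\times\kappa$ matrices $\mathcal I$ and $\mathcal J$, and the information ratio $\omega\ge0$, by
$$
b^\top\mathcal Ib=\tfrac12\|G(b)\|_F^2,\qquad b^\top\mathcal Jb=\tfrac12\|H(b)\|_F^2+\|g(b)\|_F^2,
$$
$$
\omega^2=\mathrm{tr}\{(I+\mathcal I)^{-1}\mathcal J\}.\tag{7}
$$
In the working model $\mathcal I$ is the Fisher information for $b$, and $\mathcal J$ is the extra information that observing $\psi$ would supply. So $\omega^2$ is a ratio of missing to observed information in the sense of Dempster, Laird & Rubin (1977), with the target alone treated as missing.

For scalar $\psi$, the two parts of $\mathcal J$ give two classical quantities, each with $\mathcal I$ replaced by $I+\mathcal I$. The first is the reciprocal of the degrees of freedom of Satterthwaite (1946). The second is the relative variance inflation of Kackar & Harville (1984).

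Since $b^\top\mathcal Jb\le J\|b\|^2$, we always have $\omega^2\le\kappa J/\{1+\lambda_{\min}(\mathcal I)\}$. Section 5 shows that $\omega$ can be far smaller than this bound.

### 3.2. Theory

For a symmetric matrix $E$ with eigenvalues $e_i$, let
$$
\tau(E)=\sum_i\min(1,e_i^2),
$$
and write $\tau(\theta)=\tau\{G(b)\}$. The following uniform law is the main tool. Its index set may be unbounded, and its constants are free of $N$.

**Proposition 1.** *Assume A1–A3. Let $\mathcal L$ be a linear space of symmetric $N\times N$ matrices of dimension at most $\kappa$. For $\rho\ge1$ put*
$$
\mathcal S_\rho=\{E\in\mathcal L:\ \tau(E)\le\rho,\ \ I+E\succeq\rho^{-1/20}I\},
$$
$$
Y(E)=z^\top\{(I+E)^{-1}-I\}z-\mathrm{tr}\{(I+E)^{-1}-I\}.
$$
*Then*
$$
P\Big(\sup_{E\in\mathcal S_\rho}|Y(E)|>C\rho^{19/20}\Big)\le C\rho^{-1/2}.
$$

The proof is in the Appendix. It yields a bound on the likelihood over all of $\Theta$.

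**Theorem 1.** *Assume A1–A3. For every fixed $s>0$,*
$$
\sup_{\theta\in\Theta}\{\lambda(\theta)+\tau(\theta)/100-s\,\mathrm{pen}(\theta)\}=O_p(1).
$$

**Proof.** The supremum is at least $-s\,\mathrm{pen}(\theta_0)$, so only an upper bound is needed. Take $\mathcal L=\{G(b):b\in\mathbb R^\kappa\}$ and let $\rho_0$ be a large power of two. With probability at least $1-C\rho_0^{-1/2}$, we have $\sup_{\mathcal S_\rho}|Y|\le C\rho^{19/20}$ for all powers of two $\rho\ge\rho_0$. We work on this event.

Given $\theta$, let $\rho$ be the least such power with $\rho\ge\tau(\theta)+\mathrm{pen}(\theta)$, and put $\epsilon=\rho^{-1/20}$. We may assume $\epsilon\le1/10$. The matrix $E=(1-\epsilon)G(b)$ lies in $\mathcal S_\rho$, because $I+E=\epsilon I+(1-\epsilon)V$.

For $v>0$ and $w=\epsilon+(1-\epsilon)v$ we have
$$
v^{-1}-1\ge\frac{1-v}{w}=\frac{w^{-1}-1}{1-\epsilon}.
$$
Therefore, if $v_i$ are the eigenvalues of $V$, (5) gives
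$$
2\lambda(\theta)\le-\sum_i\phi(v_i)+C\rho^{19/20},\qquad \phi(v)=\frac{1-v}{w}+\log v.\tag{8}
$$

Now $\phi(1)=0$ and
$$
\phi'(v)=\frac{(v-1)\{(1-\epsilon)^2v-\epsilon^2\}}{vw^2}.
$$
It follows that $\phi(v)\ge(v-1)^2/11$ on $[1/2,2]$, that $\phi$ increases on $[1,\infty)$, and that on $(0,1]$ it first increases and then decreases.

By (3), every $v_i$ is at least $v_*=1/(C\rho)$. For large $\rho_0$ we have $v_*\le\epsilon$ and
$$
\phi(v_*)\ge\rho^{1/20}/4-\log(C\rho)\ge1.
$$
The minimum of $\phi$ on $[v_*,1/2]$ is attained at an endpoint. Hence $\phi(v)\ge\min\{1,(v-1)^2\}/44$ for all $v\ge v_*$, and (8) becomes
$$
\lambda(\theta)\le-\tau(\theta)/88+C\{\rho_0+2\tau(\theta)+2\,\mathrm{pen}(\theta)\}^{19/20}.
$$
The last term is at most $(1/88-1/100)\tau(\theta)+s\,\mathrm{pen}(\theta)$ plus a constant that depends on $s$ and $\rho_0$. ∎

For $x>0$ let $\Theta_x=\{\theta:\tau(\theta)+\mathrm{pen}(\theta)\le x\}$.

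We also define a starting value, which is a constrained version of the estimator of Rao (1971). Let the columns of $U$ be a basis of the null space of $X^\top$, and put $\Omega(\theta)=\mathrm{Cov}_\theta(U^\top y)$. Let $\Omega_*$ be its value when every $\theta_k=I$. Given a fixed compact convex set $\mathcal K'$ with $\mathcal K\subset\mathcal K'\subset\Theta$, let $\tilde\theta$ solve the convex problem
$$
\min_{\theta\in\mathcal K'}\big\|\Omega_*^{-1/2}\{U^\top yy^\top U-\Omega(\theta)\}\Omega_*^{-1/2}\big\|_F .\tag{9}
$$

**Proposition 2.** *Assume A1–A3.*

(a) *For each fixed $x$, we have $\sup_{\Theta_x}|\lambda|=O_p(1)$ and*
$$
\sup_{\theta\in\Theta_x}\{\|\delta_\theta\|+\|S_\theta-I\|_F+h(\mathcal O_\theta,\mathcal O_{\theta_0})\}=O_p(\omega).
$$
*On $\Theta_x$ the eigenvalues of $S_\theta$ are bounded away from zero and infinity.*

(b) *There are constants $x_0$ and $s\in(0,1/200]$ such that*
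$$
\pi(\Theta_{x_0})\ge c\,|I+\mathcal I|^{-1/2},\qquad \int e^{-\tau/200+2s\,\mathrm{pen}}\,d\pi\le C\,|I+\mathcal I|^{-1/2}.
$$

(c) *Every iterate of Algorithm 1 started at $\tilde\theta$, and every limit point of the iterates, satisfies A4.*

The proof is in the Appendix. We first apply the proposition to the exact posterior.

**Result 2.** *Assume A1–A3. Then*
$$
\log p(y)=\ell(\theta_0)-\tfrac12\log|I+\mathcal I|+O_p(1),\qquad \sup_{x>0}\,e^{sx}\,\pi(\Theta\setminus\Theta_x\mid y)=O_p(1),
$$
*where $s$ is the constant of Proposition 2(b).*

**Proof.** We have $p(y)=e^{\ell(\theta_0)}\int e^\lambda d\pi$. Restricting the integral to $\Theta_{x_0}$ and using Proposition 2(a,b) gives the lower bound for $\log p(y)$. Theorem 1 and Proposition 2(b) give
$$
\int e^{\lambda+s(\tau+\mathrm{pen})}\,d\pi=O_p(|I+\mathcal I|^{-1/2}).
$$
This proves the upper bound. It also shows that the posterior mean of $e^{s(\tau+\mathrm{pen})}$ is $O_p(1)$, and Markov's inequality completes the proof. ∎

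### 3.3. Validity of the variational posterior

**Theorem 2.** *Assume A1–A4. For every design and every target,*
$$
\|\delta_d\|+\|S_d-I\|_F+h(\mathcal O_d,\mathcal O_{\theta_0})=O_p(\omega).
$$
*For scalar $\psi$, the VB estimate $\hat\psi$ and VB variance $\hat v$ satisfy*
$$
(\psi-\hat\psi)/\hat v^{1/2}=T+O_p(\omega),\qquad ET=0,\quad ET^2=1.\tag{10}
$$

**Proof.** By A4, $\lambda(d)\ge\mathrm{pen}(d)-O_p(1)$. By Theorem 1 with $s=1/2$,
$$
\lambda(d)\le-\tau(d)/100+\mathrm{pen}(d)/2+O_p(1).
$$
Hence $\tau(d)+\mathrm{pen}(d)=O_p(1)$, and Proposition 2(a) applies. For (10), note that its left side equals $(T-\delta_d)/S_d^{1/2}$. ∎

When $\omega\to0$, the VB standard error is therefore consistent, in ratio, for the true standard deviation of the oracle prediction error, whatever the law of the effects. The VB intervals then have nominal asymptotic coverage whenever $T$ is asymptotically normal. For normal effects $T$ is exactly normal. In general, write $T=\sum t_{ki}^\top\zeta_{ki}$. By A2 and Lyapunov's theorem, it is enough that $\max\|t_{ki}\|\to0$.

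The next theorem shows that the order $\omega$ cannot be improved. The proof uses the two-point method of Le Cam (1973).

**Theorem 3.** *Let the effects be normal. For every design, target and $\theta_0\in\Theta$ there is $\theta'\in\Theta$, with coordinate $\|b\|\le1/10$, such that every data-dependent distribution $\mathcal P(y)$ on $\mathbb R^J$ satisfies*
$$
\max_{\theta\in\{\theta_0,\theta'\}}\ \sup_\beta\ P_{\beta,\theta}\{h(\mathcal P(y),\mathcal O_\theta)\ge c\min(\omega,1)\}\ge0.4 .
$$
*Here $c>0$ depends only on $\kappa$.*

**Proof.** Suppose $\omega>0$, as otherwise there is nothing to prove. By (7) there is $b$ with
$$
b^\top(I+\mathcal I)b=10^{-2},\qquad b^\top\mathcal Jb\ge10^{-2}\omega^2/\kappa .
$$
Let $\theta'$ correspond to $b$. The eigenvalues of (4), and hence those of $V$ and $S_{\theta'}$, lie in $[0.9,1.1]$.

We first separate the two oracles. If $\|H\|_F\ge\|g\|_F$, then (6) gives
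$$
\|S_{\theta'}-I\|_F\ge\|H\|_F-\|g\|_F/9\ge c\,\omega .
$$
Otherwise, under $\theta_0$, the vector $\delta_{\theta'}$ is centred normal with $E\|\delta_{\theta'}\|^2=\|V^{-1}g\|_F^2\ge c\,\omega^2$. A centred normal vector $\xi$ with $E\|\xi\|^2=1$ has $Ee^{-t\|\xi\|^2}\le(1+2t)^{-1/2}$, and so $P(\|\xi\|^2\le x)\le(ex)^{1/2}$. In either case the Hellinger formula (A.5) gives
$$
P_{\theta_0}\{h(\mathcal O_{\theta_0},\mathcal O_{\theta'})\ge2c\min(\omega,1)\}\ge0.9\tag{11}
$$
for a suitable $c$. This event depends only on $z$.

We next show that the two parameters are hard to distinguish. The Kullback–Leibler divergence of $N(0,I+G)$ from $N(0,I)$ is at most $\|G\|_F^2/2\le10^{-2}$. By Pinsker's inequality the two laws of $z$ are within $0.08$ in total variation.

Draw $\beta$ from $N(0,t^2I)$, and let $P_0^t$ and $P_1^t$ be the resulting laws of $y$ under $\theta_0$ and $\theta'$. The data are equivalent to $z$ together with $(X^\top X)^{-1}X^\top y$. Given $z$, the latter is normal with mean free of $t$ and covariance $t^2I$ plus a fixed matrix. Its two conditional laws therefore merge as $t\to\infty$. So $P_0^t$ and $P_1^t$ are within $0.1$ in total variation for large $t$.

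On the event in (11), $\mathcal P(y)$ is at distance at least $c\min(\omega,1)$ from one of the two oracles. The two error probabilities, under $P_0^t$ and $P_1^t$ respectively, thus sum to at least $0.8$. ∎

Now consider any sequence of designs and targets. In the next theorem, limits are uniform in $\beta$ and in $\theta_0$ over each compact subset of $\Theta$. In (b) and (c) they are also uniform over the laws satisfying A1 and A2, for each $M_4$.

**Theorem 4.** *Let $K,r_k,A_k,B_k$ be fixed and let $d$ maximise the lower bound. The following are equivalent.*

(a) *$\omega\to0$.*

(b) *The Hellinger distance between the VB posterior of $\psi$ and $\mathcal O_{\theta_0}$ tends to zero in probability.*

(c) *The same holds for the exact posterior of $\psi$.*

(d) *For normal effects, the same holds for some data-dependent distribution.*

*For scalar targets and any fixed $\alpha\in(0,1)$, these are also equivalent to the following.*

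(e) *For normal effects, some interval for $\psi$ has coverage at least $1-\alpha-o(1)$ and length at most $1+o_p(1)$ times that of the central $1-\alpha$ oracle interval.*

**Proof.** Theorem 2 shows that (a) implies (b) and (e). By convexity of $h^2$, the squared distance in (c) is at most
$$
\sup_{\theta\in\Theta_x}h^2(\mathcal O_\theta,\mathcal O_{\theta_0})+\pi(\Theta\setminus\Theta_x\mid y).
$$
Apply Proposition 2(a) and Result 2, and then let $x\to\infty$. This shows that (a) implies (c). Each of (b) and (c) implies (d), and (d) implies (a) by Theorem 3.

Finally, suppose that (e) holds for intervals $\mathcal C(y)$, but that $\omega\ge c$ along a subsequence with $\theta_0$ in a compact set. Take $\theta'$, $P_0^t$ and $P_1^t$ from the proof of Theorem 3.

Replacing the flat prior by $N(0,t^2I)$ changes the conditional covariance of $\nu$ by $O(t^{-2})$. It changes the conditional mean by $O(t^{-2}\|\mu_\theta\|)$, where $\|\mu_\theta\|$ is of order $t$ in probability. So we may let $t$ grow fast enough along the subsequence that, under each of $P_0^t$ and $P_1^t$, the law of $\psi$ given $y$ is within $o_p(1)$ of the corresponding $\mathcal O_\theta$ in total variation.

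For each of the two parameters, the coverage condition now gives $E\,\mathcal O_\theta(\mathcal C)\ge1-\alpha-o(1)$. The length condition gives $\mathcal O_\theta(\mathcal C)\le1-\alpha+o_p(1)$. Hence $\mathcal O_\theta(\mathcal C)\to1-\alpha$ in probability. Among intervals of a given length, only the centred one has maximal normal probability. The standardised endpoints of $\mathcal C$ therefore converge to those of the oracle interval.

These approximations hold for both parameters at once on an event of $P_0^t$-probability at least $0.9-o(1)$. On that event $h(\mathcal O_{\theta_0},\mathcal O_{\theta'})=o(1)$, which contradicts (11). ∎

The order of the moment in A2 is sharp.

**Proposition 3.** *There is a sequence of models satisfying A1 and A3, with $K=2$ and a scalar target, for which $\omega\to0$ and $E\|\zeta_{ki}\|^{4-\eta}$ is uniformly bounded for each $\eta\in(0,4)$, but for which the following holds. On events of probability tending to $1/2$, the ratio of the VB variance at the maximum of the lower bound to the oracle variance tends to infinity.*

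## 4. The variational Bayesian information criterion

You *et al.* (2014) define the variational Bayesian information criterion (VBIC) by removing the expected log prior from the lower bound. With $(\beta,\theta)$ as the parameters of model (1), their definition reads
$$
\mathrm{VBIC}=-2\log\underline p_q(y)+2E_q\log\pi(\theta).
$$
The choice of sample size in such criteria is a known difficulty for mixed models (Pauler 1998; Müller, Scealy & Welsh 2013; Delattre, Lavielle & Poursat 2014). The results above identify the choice that VBIC makes.

**Theorem 5.** *Assume A1–A4. Then $\mathrm{VBIC}=-2\ell(d)+\sum_k\kappa_k\log m_k+O_p(1)$, and*
$$
\mathrm{VBIC}=-2\log p(y)+\sum_k\kappa_k\log m_k-\log|I+\mathcal I|+O_p(1).
$$

**Proof.** The proof of Theorem 2 and Proposition 2(a) show that $\mathrm{pen}(d)$ and $\lambda(d)$ are $O_p(1)$. Since $E_q\theta_k^{-1}=d_k^{-1}$ and $E_q\log|\theta_k|=\log|d_k|+O(1)$, we have $E_q\log\pi(\theta)=O_p(1)$. By Stirling's formula the $k$th summand in Result 1 is $-\frac12\kappa_k\log m_k+O(1)$. This gives the first claim, and Result 2 gives the second. ∎

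So VBIC charges each covariance parameter for its nominal number of levels. It stays within $O_p(1)$ of $-2\log p(y)$ exactly when $|I+\mathcal I|$ has the same order as $\prod_km_k^{\kappa_k}$.

## 5. Examples

**Linear regression.** If $K=1$, then $G=bI_{n-p}$, $H=bI_J$ and $g=0$. Therefore
$$
\omega^2=\frac{J}{n-p+2}.
$$
For any design, the VB posterior of one coefficient approaches the oracle distribution exactly when $n-p\to\infty$. The joint posterior of $J$ coefficients does so exactly when $J=o(n-p)$. Neither statement needs normal errors or $p/n\to0$.

**Crossed factors.** Let $y_{ij}=\beta+u_{1i}+u_{2j}+u_{3,ij}$, with $m_1\ge2$ rows and $m_2\ge2$ columns. The expected mean squares are
$$
w_1=m_2\theta_1+\theta_3,\qquad w_2=m_1\theta_2+\theta_3,\qquad w_3=\theta_3 .
$$
If $x_j$ is the relative change in $w_j$ produced by $b$, then
$$
2\,b^\top\mathcal Ib=(m_1-1)x_1^2+(m_2-1)x_2^2+(m_1-1)(m_2-1)x_3^2 .
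$$

For $\psi=\beta$, the predictor is the grand mean and its variance is $(w_1+w_2-w_3)/n$. Thus $g=0$ and $|H|\le\sum_j|x_j|$, which gives $\omega^2\le C/\min(m_1,m_2)$. Perturbing only the variance of the factor with fewer levels gives the reverse inequality. No method reaches the oracle for the intercept unless both numbers of levels diverge.

For $\psi=u_{11}-u_{12}$, the predictor is $(1-w_3/w_1)(\bar y_{1\cdot}-\bar y_{2\cdot})$ and its error variance is $2w_3(1-w_3/w_1)/m_2$. Differentiation gives $H=x_3+O(\|b\|/m_2)$ and $\|g\|^2=O(\|b\|^2/m_2)$. Hence $\omega^2=O(1/m_2)$. As $m_2\to\infty$, VB reaches the oracle for this contrast even with two rows, although $\theta_1$ is then not consistently estimable. The same fitted model can thus be valid for one target and not for another.

**Missing follow-up.** Take a random intercept model with no fixed effects and $m$ subjects, of whom only $j$ have a second observation. Passing to sums and differences within subjects shows that $b^\top(I+\mathcal I)b$ has the order of
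$$
(1+j)\|b\|^2+m(\theta_{01}b_1+\theta_{02}b_2)^2 .
$$
So $|I+\mathcal I|$ has order $m(1+j)$, and Theorem 5 gives
$$
\mathrm{VBIC}=-2\log p(y)+\log\frac m{1+j}+O_p(1).
$$
The criterion does not by itself adjust for the missing observations.

## 6. Conclusions

In the linear mixed models considered here, separating the effects from the covariance parameters does not reduce the set of problems in which oracle inference is attainable. If $\omega\to0$, VB attains it under four moments. If not, no method attains it locally uniformly, even for normal data. The same conclusion does not extend to the marginal likelihood, for which the error of VBIC can diverge.

The theory has limits. It assumes a fixed number of covariance parameters and true covariance matrices away from the boundary. It covers the global maximum of the lower bound and runs started at (9), but not arbitrary local maxima. It says nothing about the accuracy of $q(\theta)$ or about factorisations that split $\nu$. Finally, although the constants are free of the design, they are too large to serve as numerical error bounds.

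## Appendix: Proofs

We use two standard facts.

*Quadratic forms.* Let $\xi$ consist of independent centred blocks $\xi_i$ of bounded dimension, and let $M$ be symmetric. Then
$$
\mathrm{Var}(\xi^\top M\xi)\le C\|M\|_F^2\quad\text{if the }E\|\xi_i\|^4\text{ are bounded},\tag{A.1}
$$
and, for each $a\ge2$,
$$
E|\xi^\top M\xi-E\xi^\top M\xi|^a\le C_a(t^2\|M\|_F)^a\quad\text{if every }\|\xi_i\|\le t.\tag{A.2}
$$
These are block versions of the bounds of Whittle (1960). The centred form is the sum of the martingale differences
$$
\Delta_i=\xi_i^\top M_{ii}\xi_i-E(\xi_i^\top M_{ii}\xi_i)+2\xi_i^\top\sum_{l<i}M_{il}\xi_l .
$$
Orthogonality gives (A.1). The inequalities of Burkholder (1973) and Minkowski give $\|\sum\Delta_i\|_{L^a}^2\le C_a\sum\|\Delta_i\|_{L^a}^2$ for any martingale differences. Applying this to the outer sum and to each coordinate of the inner sum gives (A.2). Both bounds also apply to forms in $Q\xi$, because $\|Q^\top MQ\|_F=\|M\|_F$.

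*Sign patterns.* A list of $l\ge k$ real polynomials in $k$ variables, of degree at most $D\ge1$, has at most $(8eDl/k)^k$ sign patterns in $\{-1,0,1\}^l$. See Warren (1968), and Goldberg & Jerrum (1995) for this form.

### Proof of Proposition 1

Put $\epsilon=\rho^{-1/20}$. By monotone convergence it suffices to treat the intersection $\mathcal S$ of $\mathcal S_\rho$ with a closed ball, provided the constants do not depend on the ball. We may assume $\mathcal S\ne\{0\}$. For $E\in\mathcal S$ write $V=I+E$, so that $\|V^{-1}\|\le1/\epsilon$.

*Step 1: a common subspace.* Among bases of the span of $\mathcal S$ whose members lie in $\mathcal S$, choose $E_1,\dots,E_k$ with the largest absolute determinant. Here $k\le\kappa$. By Cramer's rule, every $E\in\mathcal S$ equals $\sum_jx_jE_j$ with $|x_j|\le1$.

For $0<\eta\le1$, take for each $j$ the span of the eigenvectors of $E_j$ with eigenvalues in $[-\eta,\eta]$. Let $\Pi_\eta$ be the orthogonal projection onto the intersection of these spaces. Since $\tau(E_j)\le\rho$,
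$$
\mathrm{rank}(I-\Pi_\eta)\le\kappa\rho/\eta^2,\qquad \|E_j\Pi_\eta\|\le\eta,\qquad \|E_j\Pi_\eta\|_F^2\le\rho .\tag{A.3}
$$

Let $\Pi=\Pi_1$ and $\Lambda=I-V\Pi=(I-\Pi)-\sum_jx_jE_j\Pi$. Direct expansion gives
$$
V^{-1}-I=M(E)-(I-\Pi)-\sum_jx_j\Pi E_j\Pi,\qquad M(E)=\Lambda^\top V^{-1}\Lambda .\tag{A.4}
$$
By (A.1) and (A.3), the quadratic forms of $I-\Pi$ and $\Pi E_j\Pi$ have variance at most $C\rho$. Their total contribution to $Y(E)$ is therefore at most $C\epsilon\rho$ for all $E\in\mathcal S$, except with probability $C/(\epsilon^2\rho)$. It remains to treat $M(E)$.

Put
$$
\Xi=(I-\Pi)+\sum_j\Pi E_j^2\Pi,\qquad \|w\|_\Xi^2=w^\top\Xi w .
$$
Then $\mathrm{tr}\,\Xi\le C\rho$, $\|\Xi\|\le C$ and $\|\Xi\|_F^2\le C\rho$. Also $\|\Lambda w\|\le C\|w\|_\Xi$. Consequently
$$
0\preceq M(E)\preceq C\epsilon^{-1}\Xi,\qquad \|M(E)\|_F\le C\epsilon^{-1}\rho^{1/2}.
$$

*Step 2: a net of polynomial size.* Take $\eta=\epsilon^3$, and let the $n_1\le\kappa\rho^2$ columns of $P$ be an orthonormal basis of the range of $I-\Pi_\eta$. The matrix
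$$
\bar V=P(P^\top VP)P^\top+\Pi_\eta
$$
satisfies $\bar V\succeq\epsilon I$. Moreover $V-\bar V=E\Pi_\eta+\Pi_\eta E(I-\Pi_\eta)$ has norm at most $2\kappa\eta$. Hence $\|V^{-1}-\bar V^{-1}\|\le2\kappa\epsilon$.

The entries of $(P^\top VP)^{-1}$ lie in $[-1/\epsilon,1/\epsilon]$. They are ratios $f_{il}(x)/f(x)$ of polynomials of degree at most $n_1$, with $f>0$ on $\mathcal S$. Classify the elements of $\mathcal S$ by the signs of two lists of polynomials:

* $f_{il}-tf$, for $t$ in a grid of mesh at most $\epsilon/n_1$ on $[-1/\epsilon,1/\epsilon]$ (omitted if $n_1=0$);
* $x_j-t$, for $t$ in a grid of mesh at most $\epsilon^2$ on $[-1,1]$.

The sign pattern bound shows that there are at most $C\rho^{C}$ classes. Let $\mathcal N$ contain one element of each.

If $E$ and $E'$ are in the same class, then $\|\bar V^{-1}-\bar V'^{-1}\|\le\epsilon$. Thus $\|V^{-1}-V'^{-1}\|\le C\epsilon$. We also have $\|(\Lambda-\Lambda')w\|\le C\epsilon^2\|w\|_\Xi$. From
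$$
w^\top\{M(E)-M(E')\}w=(\Lambda w)^\top(V^{-1}-V'^{-1})\Lambda w+\{(\Lambda-\Lambda')w\}^\top V'^{-1}(\Lambda+\Lambda')w
$$
we obtain
$$
-C\epsilon\,\Xi\preceq M(E)-M(E')\preceq C\epsilon\,\Xi .
$$

*Step 3: truncation.* Let $\zeta'_{ki}$ be $\zeta_{ki}1\{\|\zeta_{ki}\|\le\epsilon^{-2}\}$ minus its mean, and let $\zeta''=\zeta-\zeta'$. By A2,
$$
\|\zeta'_{ki}\|\le2\epsilon^{-2},\qquad E\|\zeta''_{ki}\|^2\le M_4\epsilon^4,\qquad E\|\zeta''_{ki}\|^4\le16M_4 .
$$
Put $z'=Q\zeta'$ and $z''=Q\zeta''$. The means of $\|z\|_\Xi^2$ and $\|z''\|_\Xi^2$ are at most $C\rho$ and $C\epsilon^4\rho$, and by (A.1) both variances are at most $C\rho$. So, except with probability $C/(\epsilon^8\rho)$,
$$
\|z\|_\Xi^2\le C\rho,\qquad\|z''\|_\Xi^2\le C\epsilon^4\rho .
$$
On this event, for all $E\in\mathcal S$ at once,
$$
|z^\top M(E)z-z'^\top M(E)z'|\le C\epsilon^{-1}\|z''\|_\Xi(2\|z\|_\Xi+\|z''\|_\Xi)\le C\epsilon\rho .
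$$
By the Cauchy–Schwarz inequality, the expectations of the two forms also differ by at most $C\epsilon\rho$. No union bound is needed for the tail part, which is why four moments suffice.

*Step 4: conclusion.* For each $E\in\mathcal N$, (A.2) gives
$$
P\{|z'^\top M(E)z'-Ez'^\top M(E)z'|>\epsilon\rho\}\le C_a(\epsilon^{-6}\rho^{-1/2})^a=C_a\rho^{-a/5}.
$$
Choose $a$, depending only on the exponent in Step 2, so that the sum over $\mathcal N$ is at most $C/\rho$. Step 3 transfers the bound from $z'$ to $z$. Step 2 extends it from $\mathcal N$ to $\mathcal S$, at a cost of $C\epsilon(\|z\|_\Xi^2+\mathrm{tr}\,\Xi)\le C\epsilon\rho$. The exceptional probabilities total at most $C\rho^{-3/5}$, and $\epsilon\rho=\rho^{19/20}$. ∎

### Proof of Proposition 2

(a) In this part constants may depend on $x$. On $\Theta_x$ the parameter $\theta$ stays in a compact set. Hence $\|b\|\le C$ and the eigenvalues of (4) lie in $[c,C]$. The same is then true of $V$ and of the Schur complement $S_\theta$. Since $\|G(b)\|_F^2\le\max(1,\|b\|^2)\,\tau(\theta)$, we have $b^\top(I+\mathcal I)b\le C$.

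Let $e_1,\dots,e_\kappa$ be orthonormal for the inner product given by $I+\mathcal I$. Then $\|G(e_j)\|_F^2\le2$ and $\sum_je_j^\top\mathcal Je_j=\omega^2$. Expand $b$ in this basis, and use (A.1) together with $E\|Mz\|^2=\|M\|_F^2$. Uniformly on $\Theta_x$ this gives
$$
z^\top Gz-\mathrm{tr}\,G=O_p(1),\qquad\|Gz\|=O_p(1),\qquad\|g^\top z\|=O_p(\omega),\qquad\|g\|_F+\|H\|_F\le C\omega .
$$

Now
$$
2\lambda=(z^\top Gz-\mathrm{tr}\,G)-(Gz)^\top V^{-1}Gz+(\mathrm{tr}\,G-\log|V|),
$$
and the last term lies between $0$ and $C\|G\|_F^2$. Thus $\lambda=O_p(1)$. Similarly $\delta_\theta=g^\top z-g^\top V^{-1}Gz$ has norm $O_p(\omega)$, and
$$
\|S_\theta-I\|_F\le\|H\|_F+C\|g\|\,\|g\|_F\le C\omega .
$$

If $S$ has eigenvalues $s_i$, the Hellinger distance between $N(0,I)$ and $N(\delta,S)$ satisfies
$$
-\log(1-h^2)=\tfrac12\sum_i\log\frac{1+s_i}{2\sqrt{s_i}}+\tfrac14\,\delta^\top(I+S)^{-1}\delta .\tag{A.5}
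$$
When the $s_i$ lie in $[c,C]$, the right side is bounded above and below by constant multiples of $\|S-I\|_F^2+\|\delta\|^2$. This completes (a).

(b) On the ellipsoid $b^\top(I+\mathcal I)b\le1/4$, both $\tau$ and $\mathrm{pen}$ are bounded, and the prior density of $b$ is bounded below. The ellipsoid has volume $c|I+\mathcal I|^{-1/2}$. This proves the first inequality.

For the second, the Eckart–Young theorem gives
$$
\tau(E)=\min_M\{\mathrm{rank}\,M+\|E-M\|_F^2\},
$$
so that $\tau(E-E')\le2\tau(E)+2\tau(E')$. Tile $\mathbb R^\kappa$ by closed cubes of diameter $1/2$. In a cube $\mathcal Q$, let $b^*$ minimise $\tau\{G(b)\}$. For $b\in\mathcal Q$ we have $\|G(b-b^*)\|\le1$, and so
$$
\|G(b-b^*)\|_F^2=\tau\{G(b-b^*)\}\le4\tau\{G(b)\}.
$$
Therefore, wherever the cube is located,
$$
\int_{\mathcal Q}e^{-\tau\{G(b)\}/200}\,db\le\int_{\|w\|\le1}e^{-w^\top\mathcal Iw/400}\,dw\le C|I+\mathcal I|^{-1/2}.\tag{A.6}
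$$

Choose $s\in(0,1/200]$ such that $A_k'=(1-2s)A_k>(r_k-1)/2$ for all $k$. For $a>0$ we have $v^{-a}e^{-c/v}\le C(1+v)^{-a}$ on $v>0$. Hence the density of $e^{2s\,\mathrm{pen}}d\pi$ in the coordinates $b$ is at most $Cf(b)$, where
$$
f(b)=\prod_k|2I+b_k|^{-A_k'-(r_k+1)/2}.
$$
On any cube that meets the parameter space, $2I+b_k\succeq I/2$ and $f$ varies by a bounded factor. The integral of $f$ over the set where every $2I+b_k\succeq I/2$ is finite, by comparison with the $\mathrm{IW}(A_k',I)$ densities. So $\sum_{\mathcal Q}\sup_{\mathcal Q}f\le C$, where the sum is over these cubes. Combining this with (A.6) proves (b).

(c) Take $z=\Omega(\theta_0)^{-1/2}U^\top y$ and put $P=\Omega_*^{-1/2}\Omega(\theta_0)^{1/2}$. By A3 the singular values of $P$ lie in $[c,C]$. The criterion in (9) equals
$$
\|P\{zz^\top-I-G(b)\}P^\top\|_F .
$$
Let $\Delta$ be the Frobenius projection of $P(zz^\top-I)P^\top$ onto the space $\{PG(b)P^\top:b\in\mathbb R^\kappa\}$. Applying (A.1) to an orthonormal basis of this space gives $E\|\Delta\|_F^2\le C$.

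Let $\tilde b$ be the coordinate of $\tilde\theta$. Comparison with $b=0$ gives $\|PG(\tilde b)P^\top\|_F\le2\|\Delta\|_F$, so $\tau(\tilde\theta)=O_p(1)$. Since $\mathrm{pen}$ is bounded on $\mathcal K'$, part (a) yields $F(\tilde\theta)\ge F(\theta_0)-O_p(1)$. The claim follows because $F$ is continuous and Algorithm 1 never decreases it. ∎

### Proof of Proposition 3

Let $m\to\infty$ and $l=\log m$. Take $\theta_0=(1,1)$, $\psi=\beta$ and
$$
y_0=\beta+l^{-1/8}u_0+\varepsilon_0,\qquad y_i=m^{-1/4}u_i+\varepsilon_i,\qquad y_{m+i}=\varepsilon_{m+i}\qquad(1\le i\le m).
$$
The $u_i$ are standard normal. The errors are symmetric, with $\varepsilon^2=m^{1/4}$ with probability $lm^{-1/2}$. Otherwise $\varepsilon^2$ equals the constant that makes $E\varepsilon^2=1$. Then $E|\varepsilon|^{4-\eta}\le1+lm^{-\eta/8}$, whereas $\mathrm{Var}(\varepsilon^2)\sim l$.

The predictor of $\beta$ is $y_0$ for every $\theta$, and its variance is $v(\theta)=l^{-1/4}\theta_1+\theta_2$. So $g=0$ and $|H(b)|\le l^{-1/4}|b_1|+|b_2|$. Since $b^\top\mathcal Ib\ge mb_2^2/2$, we get $\omega^2=O(l^{-1/2})$.

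Let $s_1$ and $s_2$ be the mean squares of $y_1,\dots,y_m$ and of $y_{m+1},\dots,y_{2m}$. Put $w_1=\theta_2+m^{-1/2}\theta_1$ and $w_2=\theta_2$. Up to a constant,
$$
\ell(\theta)=-\frac m2\sum_{j=1}^2(\log w_j+s_j/w_j).
$$
Both $s_j$ tend to one in probability. By Lindeberg's theorem, $\{m/(2l)\}^{1/2}(s_1-s_2)$ is asymptotically standard normal. Hence, with probability tending to $1/2$, both $s_j$ lie in $[1/2,2]$ and
$$
l^{1/3}\le m^{1/2}(s_1-s_2)\le l .
$$

On this event $\theta^\circ=(m^{1/2}(s_1-s_2),\,s_2)$ maximises $\ell$, and $\mathrm{pen}(\theta^\circ)=O(\log l)$. A maximiser $d$ of $F$ therefore has $\ell(\theta^\circ)-\ell(d)=O(\log l)$. This forces $|w_j(d)-s_j|=O\{(\log l/m)^{1/2}\}$ for $j=1,2$. It follows that
$$
d_1\ge l^{1/3}-O\{(\log l)^{1/2}\}.
$$
So $v(d)\ge l^{-1/4}d_1\to\infty$, while $v(\theta_0)\to1$. ∎
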